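\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\jn}[1]{\langle #1\rangle}

\begin{document}

\title{Deleting the Roots: A Short Proof of the Logical Expressiveness
of Join-Chain Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many layers and attention heads does a network need to evaluate a
logical formula? Zhang, Chen and Chen showed that a join-chain network
with $\bar L$ layers and $\bar H$ heads expresses every predicate of the
tree-structured class $\mathcal{FOET}$ that has height at most $\bar L$
and at most $\bar H$ leaves. Their proof eliminates leaves in rounds and
tracks the whole formula from layer to layer. We give a self-contained
proof by one short induction that deletes the \textit{roots} instead.
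What remains is a smaller instance of the same problem, and putting the
roots back is exactly one layer. The hypotheses and both bounds are
unchanged. The argument also shows that a layer needs only as many heads
as there are nodes at the corresponding depth, which can be far fewer
than the number of leaves.
\end{abstract}

\section{Introduction}

Relating the size of a neural network to the logical formulas it can
evaluate is a basic way to understand its reasoning ability. For
multi-head attention \cite{vaswani}, Zhang, Chen and Chen \cite{zcc}
obtained such a relation by viewing each head as a \textit{join
operator}, a view developed further in \cite{folnet}. Their main theorem
concerns disjunctions of tree-shaped existential formulas. It bounds the
number of layers by the height of the trees and the number of heads by
the number of leaves. To our knowledge, the multi-page argument in the
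appendix of \cite{zcc} is the only published proof of this statement.

The logic behind the theorem has a longer history. Tree queries can be
evaluated by semi-joins, as shown by Bernstein and Chiu \cite{bc} and
Yannakakis \cite{yan}; Afrati \textit{et al.} \cite{gym} give a parallel
version. In description logic, the corresponding rewriting is called
rolling-up \cite{ht}. On the neural side, Barcel\'o \textit{et al.}
\cite{barcelo} compile modal formulas into graph neural networks one
subformula at a time. Yang \textit{et al.} \cite{yang} run computations
side by side on separate heads, and Yehudai \textit{et al.} \cite{crq}
evaluate a tree given as input at the rate of one level per layer.

In this work, we construct the network from its last layer. We ask it to
output the predicates of a whole list of trees, and we delete all their
roots at once. The subtrees keep their labels, so the induction
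hypothesis applies to them as they stand. The only logical identity we
use is the classical semi-join recursion of \cite{bc,yan,ht}, which we
prove where it is needed. Our contribution is the choice of induction,
which establishes correctness, the number of layers and the number of
heads in the same step. The proof relies on no cited result.

\section{Join-Chain Network}\label{sec:net}

For a binary predicate $W$ and a unary predicate $U$ on a nonempty
domain, write the \textbf{join operation} of \cite{zcc} as
\begin{align*}
(\jn{W}U)(x)=\exists y\,[\,W(x,y)\wedge U(y)\,].
\end{align*}
The idea of the proof can be seen on the running example of that paper:
\begin{align}\label{eq:example}
P(x)={}&\exists y_1\cdots\exists y_4\Big[P_0(x)\wedge
 \bigwedge_{t=1}^{4}P_t(y_t)\wedge W_1(x,y_1)\nonumber\\
&\wedge W_2(x,y_2)\wedge W_3(y_1,y_3)\wedge W_4(y_1,y_4)\Big].
\end{align}
Its variables form a tree with root $x$. We work backwards from the
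output.
\begin{itemize}
\item \textbf{Step 1}: Delete $x$. Two trees remain, rooted at $y_1$ and
$y_2$. If $R$ is the predicate of the first, then
$P=P_0\wedge\jn{W_1}R\wedge\jn{W_2}P_2$. Two joins therefore produce $P$
from the list $(R,P_2)$.
\item \textbf{Step 2}: Delete $y_1$ and $y_2$. Since
$R=P_1\wedge\jn{W_3}P_3\wedge\jn{W_4}P_4$, two joins produce $(R,P_2)$
from $(P_3,P_4)$, which is a list of inputs.
\end{itemize}

Each step describes one layer of the network of \cite{zcc}, which we now
write out in formulas. The input is a set $\mathcal I_1$ of unary
predicates, and skip connections keep it available in every layer. A
\textit{base predicate} is a finite conjunction of members of
$\mathcal I_1$; empty conjunctions are true. A \textit{kernel} is a
binary predicate that is a function of the input.

A \textbf{layer} with $k$ heads receives a list $(U_1,\dots,U_k)$ of
unary predicates. Head $h$ joins a kernel $W_h$ with $U_h$. The
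aggregation then outputs a list $(U'_1,\dots,U'_M)$ of conjunctions
\begin{align}\label{eq:layer}
U'_m=B_m\wedge\bigwedge_{h\in C_m}\jn{W_h}U_h ,
\end{align}
where $B_m$ is a base predicate and $C_m\subseteq\{1,\dots,k\}$.

A \textbf{join-chain network} starts from a list of base predicates and
applies its layers in turn. A feed-forward layer (FFN) maps the final
list $(U_1,\dots,U_M)$ to $\bigvee_m(U_m\wedge Q^m)$, where the $Q^m$
are propositional constants. A layer with fewer than $\bar H$ heads can
be padded with heads whose outputs are ignored.

All these operations occur in the construction of \cite{zcc}, including
the use of base predicates as the values of the first layer. In
particular, each head carries just one unary predicate, and the
aggregation forms only conjunctions.

\section{Logical Expressiveness}

We recall the class studied in \cite{zcc}. Let $\mathcal I_2$ be a set
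of binary predicates, and consider
\begin{align}\label{eq:foet}
P(y_0)={}&\exists y_1\cdots\exists y_T\bigvee_{m=1}^{M}
 \Big[\bigwedge_{t\in\mathcal N^m}P^m_t(y_t)\nonumber\\
&\wedge\bigwedge_{(s,t)\in\mathcal E^m}W^m_{(s,t)}(y_s,y_t)
 \wedge Q^m\Big],
\end{align}
where $0\in\mathcal N^m\subseteq\{0,\dots,T\}$.

\begin{definition}
A predicate belongs to $\mathcal{FOET}(\mathcal I_1,\mathcal I_2)$ if it
can be written as \eqref{eq:foet} with every $P^m_t$ a base predicate,
every $W^m_{(s,t)}$ in $\mathcal I_2$, and every graph
$\mathcal G^m=(\mathcal N^m,\mathcal E^m)$ a tree.
\end{definition}

Root each tree at $0$. The \textit{depth} of a node is the number of
edges between it and the root. A \textit{leaf} is a childless node other
than a root. (Counting isolated roots as leaves would only shrink the
next class, so that convention is covered too.)

\begin{definition}
The \textbf{height} of a list of rooted trees is the largest depth of a
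node (zero for the empty list). Its \textbf{width} is the total number
of leaves. The class
$\mathcal{FOET}_{\{\bar L,\bar H\}}(\mathcal I_1,\mathcal I_2)$ consists
of the predicates above for which $\mathcal G^1,\dots,\mathcal G^M$ can
be chosen with height at most $\bar L$ and width at most $\bar H$.
\end{definition}

\begin{assumption}[{\cite[Assumption 3.1]{zcc}}]\label{as:kernel}
Every member of $\mathcal I_2$ is a function of some of the predicates
in $\mathcal I_1$.
\end{assumption}

The first sentence of the following theorem is
\cite[Theorem 3.2]{zcc}. The second is a by-product of our proof, which
is given in the Appendix.

\begin{theorem}\label{thm:main}
If Assumption \ref{as:kernel} holds, every
$P\in\mathcal{FOET}_{\{\bar L,\bar H\}}(\mathcal I_1,\mathcal I_2)$ is
the output of a join-chain network with input $\mathcal I_1$, $\bar L$
layers and $\bar H$ heads per layer. Moreover, the $d$-th layer from the
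end needs only $n_d$ heads, where $n_d\le\bar H$ is the total number of
nodes of depth $d$ in $\mathcal G^1,\dots,\mathcal G^M$.
\end{theorem}

Example \eqref{eq:example} has height $2$ and width $3$, but
$n_1=n_2=2$. The theorem thus gives two heads, matching the informal
calculation in \cite[Section II]{zcc}, whereas the general construction
there uses three. The gap can be arbitrarily large. Take a path of $L$
edges starting at the root, and attach an extra leaf to every node but
the last. The width is $L+1$, and two heads still suffice.

\section{Multi-head Attention as Join Operation}

In \cite{zcc}, a head is the attention product
$\mathbf Z=\mathbf A\mathbf V$, with multiplication read as $\wedge$ and
addition as $\vee$. The network can also be run exactly in ordinary
arithmetic, using the truncated ReLU $\sigma(z)=\min\{1,\max\{0,z\}\}$
as in \cite{barcelo}. On a domain $\{x_1,\dots,x_S\}$, encode truth
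values by $0$ and $1$, and put $\mathbf A_{ij}=W(x_i,x_j)$ and
$\mathbf V_j=U(x_j)$. Then $(\mathbf A\mathbf V)_i$ counts the witnesses
of the join at $x_i$, so
\begin{align*}
(\jn{W}U)(x_i)=\sigma\big((\mathbf A\mathbf V)_i\big).
\end{align*}
The conjunction of bits $b_1,\dots,b_n$ is $\sigma(\sum_j b_j-n+1)$, and
their disjunction is $\sigma(\sum_j b_j)$. These gates implement the
aggregation and the FFN.

As in \cite{zcc}, Assumption \ref{as:kernel} is what lets an attention
matrix represent $W$. Neither paper claims that a particular softmax
parametrization produces that matrix.

\section{Discussion}

Deleting a leaf changes the label of its parent, which must absorb the
result of a join. A proof that proceeds in this direction has to record
those changes. The proof in \cite{zcc} groups the nodes, their parents
and the edges into rounds, and matches heads to nodes in each round. It
maintains a partly updated predicate for every surviving node by a
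two-case rule, and rewrites the remaining formula after every layer. It
does this first for identical trees and then for general ones. Deleting
a root changes no remaining label, so none of this bookkeeping arises.
Allowing several different trees is also no longer an extra case: it is
what makes the induction close.

A proof can also be assembled from the earlier literature. Parallel
semi-join evaluation \cite[Section 4]{gym} again eliminates leaves and
updates their parents. The shortest alternative we know is to roll each
tree up into a nested formula \cite{ht} and compile it in the manner of
\cite{barcelo}. This takes one induction for the rewriting and another
for the contents of the layers. To reach the stated bounds, one must
also assign the joins to $\bar L$ layers and bound the number assigned
to each. That route rests on the same identity as ours and can yield the
same network. Our proof dispenses with its intermediate formula, its
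schedule and its second induction. The only counting left is that
disjoint subtrees contain different leaves.

Finally, \cite{zcc} suggests that the number of heads could decrease
with the distance from the input. Theorem \ref{thm:main} shows that this
profile depends on the order of evaluation. Postponing the shallow
leaves can reduce the size of the largest layer, as the path with extra
leaves illustrates.

\section{Conclusion}

One layer of a join-chain network undoes the deletion of the roots of a
forest. This observation proves the expressiveness theorem of
\cite{zcc} in full by a single induction, and it refines the number of
heads from the number of leaves to the number of nodes at one depth.

\appendix[Proof of Theorem \ref{thm:main}]

A \textit{labelled tree} $\mathcal G$ is a finite rooted tree with a
base predicate on each node and a kernel on each edge, read from parent
to child. Let $\Phi_{\mathcal G}(x)$ say that domain elements can be
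assigned to the nodes, with $x$ at the root, so that all labels hold.

By Assumption \ref{as:kernel}, the trees of \eqref{eq:foet} are labelled
trees. (If an edge is written from child to parent, swap the arguments
of its predicate, which remains a function of the input.) Since
$\exists$ distributes over $\vee$ and unused quantifiers can be dropped,
\begin{align*}
P=\bigvee_{m=1}^{M}\big(\Phi_{\mathcal G^m}\wedge Q^m\big).
\end{align*}
The FFN forms this disjunction, so it suffices to prove the following.

\smallskip
\textbf{Claim.} \textit{For every list
$\mathcal G^1,\dots,\mathcal G^M$ of labelled trees, possibly empty,
with height at most $L$ and width at most $\bar H$, some $L$ layers with
at most $\bar H$ heads each output
$(\Phi_{\mathcal G^1},\dots,\Phi_{\mathcal G^M})$.}

\smallskip
We use induction on $L$. Let $B_m$ be the label of the root of
$\mathcal G^m$. If $L=0$, then $\Phi_{\mathcal G^m}=B_m$, and we take
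these base predicates as the starting list.

If $L\ge1$, delete all the roots. This leaves labelled trees
$\mathcal F_1,\dots,\mathcal F_k$, rooted at the children of the old
roots, with height at most $L-1$ and width at most $\bar H$. They are
disjoint and each contains a leaf of the original list, so
$k\le\bar H$. By induction, $L-1$ layers output
$(\Phi_{\mathcal F_1},\dots,\Phi_{\mathcal F_k})$.

Let $W_h$ label the deleted edge above $\mathcal F_h$, and let $C_m$ be
the set of $h$ for which $\mathcal F_h$ came from $\mathcal G^m$. Once
the root of $\mathcal G^m$ is assigned $x$, these subtrees can be
assigned independently, because no label involves two of them. The
labels of $\mathcal F_h$ and of the edge above it can be satisfied
exactly when $W_h(x,y)\wedge\Phi_{\mathcal F_h}(y)$ holds for some $y$.
Hence
\begin{align*}
\Phi_{\mathcal G^m}
 =B_m\wedge\bigwedge_{h\in C_m}\jn{W_h}\Phi_{\mathcal F_h}.
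\end{align*}
This is a layer \eqref{eq:layer} with $k$ heads, which proves the Claim.

Taking $L=\bar L$ gives the first sentence of the theorem. The second
follows because the last layer has $k=n_1$ heads and each deletion of
the roots lowers every remaining depth by one.
\hfill$\blacksquare$

\end{document}
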